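\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{exa}[theo]{Example}
\newtheorem{rem}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\title{IT inequalities for gamma target:\\
entropy power and the central limit theorem\\ for Kingman sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The quadratic gamma channel of Arras and Swan is an additive noise channel for Kingman's addition in real dimension $2\alpha$. We show that, for this addition, the gamma law with shape $\alpha$ takes over the extremal role of the Gaussian. All summands are independent and nonnegative, with finite mean. For every $\alpha>1/2$ we prove an entropy power inequality with its equality cases, the sharp Young inequality, and an entropic central limit theorem: normalized sums $S_n/n$ of copies of $X$ converge to the gamma law in relative entropy if and only if $\log^-X$ has a moment of some positive order. For every $\alpha\ge1$ we prove the entropy power inequalities for arbitrary subset sums, so that the convergence is monotone. Not all of the Gaussian theory extends to fractional dimension: the inequality $I(W;S_m)\le\frac mn I(W;S_n)$ for Markov chains $W-S_n-S_m$, $m\le n$, holds for $\alpha=1/2$ and for $\alpha\ge1$, and fails for every $\alpha$ in between. Monotonicity of entropy for $1/2<\alpha<1$ is left open.
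\end{abstract}

\section{Introduction}

Let $\xi$ be a random vector in $\R^d$ with density $p$ and finite second moment. Its \emph{entropy} is $h(\xi)=-E[\log p(\xi)]$, and its \emph{relative entropy} with respect to a law with density $q$ is $D(\xi\|q)=E[\log(p(\xi)/q(\xi))]$. The \emph{mutual information} $I(W;\xi)$ is the relative entropy of the law of $(W,\xi)$ with respect to the product of its marginals. The \emph{entropy power inequality} of Shannon and Stam \cite{Shannon,Stam} asserts that
\begin{equation}\label{eq:classical}
e^{2h(\xi+\xi')/d}\ge e^{2h(\xi)/d}+e^{2h(\xi')/d}
\end{equation}
for independent $\xi,\xi'$. Barron \cite{Barron} proved that the central limit theorem holds in relative entropy as soon as the latter is eventually finite. Artstein, Ball, Barthe and Naor \cite{ABBN} proved that this convergence is monotone. These three theorems are among the main uses of the De Bruijn identity and of the MMSE identity of Guo, Shamai and Verd\'u \cite{GSV}.

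Arras and Swan \cite{AS1,AS2} found counterparts of both identities for the gamma law $\gamma(\alpha,\lambda)$ with shape $\alpha\ge1/2$ and rate $\lambda$. They work along the quadratic channel
\begin{equation}\label{eq:channel}
X\mapsto X_r=\gamma(\alpha-1/2,\lambda)+\Big(\sqrt{rX}+\frac{N}{\sqrt{2\lambda}}\Big)^2,
\end{equation}
where $N$ is standard Gaussian and all variables are independent. Our question is whether the three theorems themselves have gamma counterparts.

This calls for an addition under which \eqref{eq:channel} is additive noise. It is Kingman's addition \cite{Kingman},
\begin{equation}\label{eq:oplus}
X\oplus Y=X+Y+2\sqrt{XY}\,\Theta ,
\end{equation}
where $\Theta$ is an independent variable with density $b\,(1-\theta^2)^{\alpha-3/2}$ on $(-1,1)$, and $b$ is a normalizing constant. For $\alpha=1/2$, $\Theta$ is a random sign. If $d=2\alpha$ is an integer then \eqref{eq:oplus} is the squared length of a sum of rotationally invariant vectors in $\R^d$, and the Gaussian theory applies (see \cite{CourtadeRadial} for refinements in that setting). For general $\alpha$, Kingman proved weak convergence of normalized sums to the gamma law. Inequalities in which one summand is itself gamma can be treated by curvature-dimension methods \cite{BGL,AS1}. To our knowledge none of the three theorems was available for general summands when $2\alpha$ is not an integer.

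There is a structural obstacle. The usual proofs of monotonicity \cite{ABBN,TV,MB,CourtadeMono} compare overlapping sums of $n$ vectors on one probability space. For $n$ gamma summands, the Gram matrix of these vectors would be an $n\times n$ Wishart matrix with $2\alpha$ degrees of freedom. By Gindikin's theorem \cite{Gindikin}, such a matrix exists only if $2\alpha$ is an integer or $2\alpha\ge n-1$. For any fixed non-integer dimension the construction therefore breaks down when $n$ is large.

In this paper we define an entropy power $\cN$ adapted to the gamma law, and prove the following for independent nonnegative summands with finite mean. Below, $S_n=X_1\oplus\dots\oplus X_n$ is a sum of copies of a variable $X$ with mean $\alpha/\lambda$.
\begin{itemize}
\item For $\alpha>1/2$ we have $\cN(X\oplus Y)\ge\cN(X)+\cN(Y)$. When both terms on the right are positive, equality characterizes the gamma laws with shape $\alpha$ (Theorem \ref{th:epi}). Young's inequality holds with Beckner's constant in real dimension $2\alpha$ (Theorem \ref{th:young}).
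\item For $\alpha>1/2$, $D(S_n/n\,\|\,\gamma(\alpha,\lambda))\to0$ if and only if $E[(\log^-X)^\varepsilon]<\infty$ for some $\varepsilon>0$ (Theorem \ref{th:clt}). The variable $X$ need not have a density.
\item For $\alpha\ge1$, $\cN$ is fractionally superadditive over any number of summands (Theorem \ref{th:subset}). In particular the above relative entropy is nonincreasing in $n$.
\item The inequality $I(W;S_m)\le\frac mnI(W;S_n)$ holds for all such walks and all Markov chains $W-S_n-S_m$, $m\le n$, if and only if $\alpha\in\{1/2\}\cup[1,\infty)$ (Theorem \ref{th:gap}).
\end{itemize}
We do not settle monotonicity of entropy for $1/2<\alpha<1$, where we obtain it only along multiples. The last result shows that this range really is different: an information inequality can hold in every integer dimension and fail in every dimension between $1$ and $2$.

Two ideas drive the proofs. The first comes from \cite{AS2}, where the gamma score of $X_r$ is represented through a certain ratio $\mathcal V_r$. We read this ratio as the cosine of the angle between a summand and the sum. Weighting Kingman's translation by this cosine gives operators which compose like translations and which carry scores to scores. The second idea is that the variance inequality needed for $n$ summands follows from a supermodularity property of these operators. That property involves only \emph{three} vectors, and three vectors exist as soon as $\alpha\ge1$.

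\subsection{Outline of the paper}
Section \ref{sec:gauss} recalls the Gaussian results. Section \ref{sec:add} sets up the calculus of Kingman's addition, and Section \ref{sec:identities} gives the score and De Bruijn identities under a first moment assumption. The entropy power and Young inequalities are proved in Section \ref{sec:epi}, and the limit theorem in Section \ref{sec:clt}. Section \ref{sec:mi} contains the upper bound on mutual information and the counterexample.

\section{IT inequalities for Gaussian target}\label{sec:gauss}

Write $[n]=\{1,\dots,n\}$. A \emph{fractional packing} is a family of weights $\beta_A\ge0$, indexed by the nonempty $A\subset[n]$, such that $\sum_{A\ni i}\beta_A\le1$ for each $i$. Let $\xi_1,\dots,\xi_n$ be independent vectors in $\R^d$ with finite second moments, and let $\xi_A=\sum_{i\in A}\xi_i$. Madiman and Barron \cite{MB} and Madiman and Ghassemi \cite{MG} extended \eqref{eq:classical} to
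\begin{equation}\label{eq:MB}
e^{2h(\xi_{[n]})/d}\ge\sum_A\beta_A\,e^{2h(\xi_A)/d}.
\end{equation}
Putting weight $1/(n-1)$ on the sets of size $n-1$ gives the theorem of \cite{ABBN}. The proof has three steps. Scores of sums are conditional expectations of scores of partial sums \cite{Stam}; a variance drop inequality going back to Hoeffding \cite{Hoeffding} then bounds the Fisher information; and the De Bruijn identity integrates this bound. We follow the same scheme.

For identically distributed summands, variance drop amounts to the bound $\sqrt{m/n}$ on the maximal correlation of $\xi_{[m]}$ and $\xi_{[n]}$; see \cite{DKS,CourtadeMono}. Kamath and Nair \cite{KN} strengthened this to
\begin{equation}\label{eq:KN}
I(W;\xi_{[m]})\le\frac mn\,I(W;\xi_{[n]}),\qquad m\le n,
\end{equation}
for every Markov chain $W-\xi_{[n]}-\xi_{[m]}$. For ordinary sums, the use of supermodularity to derive such inequalities appears in the work of Lau, Nair and Ng \cite{LNN}.

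If $\xi$ is rotationally invariant and $X=|\xi|^2$, then $h(\xi)$ equals $h(X)+(d/2-1)E[\log X]$ up to a constant. This is the entropy that we shall use, with $d$ replaced by $2\alpha$. The case $\alpha=1/2$ is that of symmetric real variables and is covered by the results just quoted.

\section{A quadratic addition for gamma target}\label{sec:add}

From now on $\alpha>1/2$ unless stated otherwise. All summands are nonnegative and have finite mean. The operands of $\oplus$ are always independent, and each occurrence of $\oplus$ uses a fresh copy of $\Theta$. The letter $G$ denotes a fresh $\gamma(\alpha,1)$ variable. Clearly $E[X\oplus Y]=E[X]+E[Y]$, and $aX\oplus aY$ has the law of $a(X\oplus Y)$ for $a>0$.

We use the following results of Kingman \cite{Kingman}, stated here for squared radii.
\begin{itemize}
\item The addition $\oplus$ is commutative and associative in law.
\item The transform $\widehat X(\zeta)=E[\cos(\zeta\sqrt X\,\Theta)]$ determines the law $\cL(X)$, and $\widehat{X\oplus Y}=\widehat X\,\widehat Y$. Moreover $\widehat{tG}(\zeta)=e^{-t\zeta^2/4}$, so that $sG\oplus tG$ has the law of $(s+t)G$.
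\item If the $X_i$ are i.i.d.\ with mean $\alpha/\lambda$, then $(X_1\oplus\dots\oplus X_n)/n$ converges weakly to $\gamma(\alpha,\lambda)$.
\end{itemize}

Let $\nu(dx)=x^{\alpha-1}dx/\Gamma(\alpha)$ on $(0,\infty)$. We write $u_X$ for the density of $X$ with respect to $\nu$, when it exists. Thus $u_{tG}(x)=t^{-\alpha}e^{-x/t}$. The substitution $s=x+y+2\sqrt{xy}\,\theta$ gives, for $y>0$,
\begin{equation}\label{eq:triangle}
\nu(dx)\,P(x\oplus y\in ds)=C_\alpha\,y^{1-\alpha}\,\Delta^{\alpha-3/2}\,\mathbf 1_{\{\Delta>0\}}\,dx\,ds,
\end{equation}
where
\[
\Delta=4xy(1-\theta^2)=2(xy+ys+sx)-x^2-y^2-s^2 .
\]
Hence the left side of \eqref{eq:triangle} is symmetric in $(x,s)$. This is also true for $y=0$.

In a triangle with sides $\sqrt x,\sqrt s,\sqrt y$, the cosine of the angle between the first two sides is
\[
c(x,s;y)=\frac{x+s-y}{2\sqrt{xs}}\in[-1,1].
\]
We put $c=0$ if $xs=0$, and define
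\[
P_Yf(x)=E[f(x\oplus Y)],\qquad Q_Yf(x)=E\big[f(x\oplus Y)\,c(x,x\oplus Y;Y)\big],\qquad \partial f(x)=\sqrt x\,f'(x).
\]
In the definition of $Q_Y$, the two occurrences of $x\oplus Y$ denote the same variable.

\begin{rem}\label{rem:channel}
In \eqref{eq:channel} put $Z=\gamma(\alpha-1/2,\lambda)+N^2/(2\lambda)$. Then $Z\sim\gamma(\alpha,\lambda)$, and $N/\sqrt{2\lambda Z}$ is a copy of $\Theta$ independent of $Z$. Therefore $X_r=rX\oplus Z$. Moreover
\[
c(rX,X_r;Z)=\big(\sqrt{rX}+N/\sqrt{2\lambda}\big)\big/\sqrt{X_r}\qquad\text{on }\{X>0\},
\]
which is the ratio $\mathcal V_r(X)$ of \cite{AS2}.
\end{rem}

Let $\mathcal C$ be the class of bounded continuous functions $f$ on $[0,\infty)$ which are $C^1$ on $(0,\infty)$ with $\partial f$ bounded.

\begin{lem}\label{lem:calculus}
\begin{enumerate}
\item[(i)] If $f\in L^1(\nu)$ and $g$ is bounded then $\int g\,Q_Yf\,d\nu=\int f\,Q_Yg\,d\nu$, and likewise for $P_Y$. In particular $u_{X\oplus Y}=P_Yu_X$ whenever $u_X$ exists.
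\item[(ii)] If $f\in\mathcal C$ then $P_Yf\in\mathcal C$ and $\partial P_Yf=Q_Y\partial f$ on $(0,\infty)$.
\item[(iii)] $Q_Y$ is a contraction from $L^2(\cL(X\oplus Y))$ to $L^2(\cL(X))$, and $Q_YQ_Z=Q_{Y\oplus Z}$ on $L^2(\cL(X\oplus Y\oplus Z))$.
\end{enumerate}
\end{lem}

\begin{proof}
Claim (i) follows from the symmetry of \eqref{eq:triangle} and of $c$ in $(x,s)$.

For (ii), let $x>0$, $|\theta|<1$ and $s=x+y+2\sqrt{xy}\,\theta$. Then $s\ge x(1-\theta^2)>0$ and
\[
\sqrt x\,\frac{ds}{dx}=\sqrt x+\sqrt y\,\theta=\sqrt s\;c(x,s;y).
\]
Since $\partial f$ and $c$ are bounded, we may differentiate under the expectation.

The contraction property follows from $(Q_Yf)^2\le P_Y(f^2)$. Associativity gives $P_YP_Z=P_{Y\oplus Z}$. By (ii), $Q_YQ_Zg=Q_{Y\oplus Z}g$ whenever $g=\partial f$ with $f\in\mathcal C$, and so for every $g\in C_c(0,\infty)$. At each point, both sides integrate $g$ against a finite signed measure on $(0,\infty)$. The identity therefore holds for all bounded Borel $g$, and on $L^2$ by density.
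\end{proof}

\section{IT identities for gamma target}\label{sec:identities}

\begin{defi}[Gamma entropy and entropy power]
We set
\[
h_\alpha(X)=-\int u_X\log u_X\,d\nu,\qquad \cN(X)=\frac{\alpha}{e}\,\exp\big(h_\alpha(X)/\alpha\big),
\]
with $h_\alpha(X)=-\infty$ and $\cN(X)=0$ if $X$ has no density.
\end{defi}

For every $\lambda>0$ we have
\begin{equation}\label{eq:Dh}
D(X\|\gamma(\alpha,\lambda))=\lambda E[X]-\alpha\log\lambda-h_\alpha(X).
\end{equation}
Thus $h_\alpha$ takes values in $[-\infty,\infty)$ and is concave in the law of $X$. It is upper semicontinuous under weak convergence accompanied by convergence of the means. If $E[X]=\alpha/\lambda$ then \eqref{eq:Dh} reads
\begin{equation}\label{eq:DN}
D(X\|\gamma(\alpha,\lambda))=\alpha\log\frac{E[X]}{\cN(X)}.
\end{equation}
So $\cN(X)\le E[X]$, with equality for $X=tG$. Also $\cN(aX)=a\,\cN(X)$. Finally, Jensen's inequality for $-u\log u$ and Lemma \ref{lem:calculus}(i) give
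\begin{equation}\label{eq:increase}
h_\alpha(X\oplus Y)\ge h_\alpha(X).
\end{equation}

We call a variable \emph{smooth} if it has the law of $X_0\oplus tG$ for some $X_0$ and some $t>0$. Its density is then $P_{X_0}u_{tG}(y)=E[K_t(X_0,y)]$, where
\begin{equation}\label{eq:kernel}
K_t(x,y)=t^{-\alpha}e^{-(x+y)/t}\,\Phi\Big(\frac{xy}{t^2}\Big),\qquad
\Phi(z)=E\big[e^{2\sqrt z\,\Theta}\big]=\sum_{j\ge0}\frac{\Gamma(\alpha)\,z^j}{j!\,\Gamma(\alpha+j)} .
\end{equation}
This density is positive, is at most $t^{-\alpha}$, and belongs to $\mathcal C$. The kernel is holomorphic in $(t,y)$ for $\operatorname{Re}t>0$. Since $|\Phi(z)|\le e^{2\sqrt{|z|}}$, it is locally bounded there, uniformly in $x\ge0$. We may therefore differentiate under the expectation. From $z\Phi''+\alpha\Phi'=\Phi$ we find that $u=u_{X_0\oplus tG}$ solves
\begin{equation}\label{eq:heat}
\frac{du}{dt}=Lu,\qquad Lf(y)=yf''(y)+\alpha f'(y)=y^{1-\alpha}\big(y^\alpha f'(y)\big)' .
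\end{equation}

\begin{defi}[Score and Fisher information]
For smooth $X$ we set $\varrho_X=\partial u_X/u_X$ and $J(X)=E[\varrho_X(X)^2]$.
\end{defi}

The $\gamma$-score of \cite{AS2} is $\varrho_X(x)+(\alpha-1/2)/\sqrt x$. The next result is an analogue, for an arbitrary second summand, of the score representation found there.

\begin{prop}\label{prop:score}
Let $X$ be smooth, let $Y$ be arbitrary and put $S=X\oplus Y$. Then $0<J(S)\le J(X)<\infty$, and for every $\phi\in L^2(\cL(S))$,
\begin{equation}\label{eq:score}
E[\varrho_S(S)\,\phi(S)]=E[\varrho_X(X)\,Q_Y\phi(X)].
\end{equation}
\end{prop}

\begin{proof}
Write $X=X_0\oplus tG$. By Lemma \ref{lem:calculus}(ii) we have $\partial u_S=Q_Y\partial u_X$, and $|\partial u_X|\le P_{X_0}|\partial u_{tG}|\in L^1(\nu)$. Lemma \ref{lem:calculus}(i) then gives \eqref{eq:score} for bounded $\phi$. Equivalently,
\[
\varrho_S(S)=E[\varrho_X(X)\,c(X,S;Y)\mid S].
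\]
Hence $J(S)\le J(X)$. The same argument gives $J(X)\le J(tG)=\alpha/t$, so \eqref{eq:score} extends to $L^2$. Finally $J(S)>0$ because $u_S$ is not constant.
\end{proof}

The De Bruijn identity for this flow is established in \cite{AS1,AS2} under a moment of order $\alpha+4$; see also \cite{BGL}. We need it under a first moment only.

\begin{prop}[De Bruijn identity]\label{prop:debruijn}
For $X$ with finite mean and $t>0$,
\begin{equation}\label{eq:debruijn}
h_\alpha(X\oplus tG)-h_\alpha(X)=\int_0^tJ(X\oplus sG)\,ds,
\end{equation}
where both sides may equal $+\infty$. Moreover $\alpha t\le\cN(X\oplus tG)\le\alpha t+E[X]$.
\end{prop}

\begin{proof}
The last claim follows from \eqref{eq:increase} and \eqref{eq:DN}. Let $u=u_{X\oplus sG}$. By \eqref{eq:heat},
\[
\frac{d}{ds}(-u\log u)=\frac{(\partial u)^2}{u}-L(u\log u).
\]
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and put $\chi_M(y)=\chi(y/M)$. Integrating by parts, with no boundary term at $0$ thanks to the factor $y^\alpha$, we get
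\[
\frac{d}{ds}\int-\chi_M\,u\log u\,d\nu=\int\chi_M\frac{(\partial u)^2}{u}\,d\nu-\int(L\chi_M)\,u\log u\,d\nu .
\]
Here $|L\chi_M|\le C/M$. Also $\int u|\log u|\,d\nu\le h_\alpha(X\oplus sG)+2\log^+(s^{-\alpha})$, which is locally bounded in $s>0$. Integrate over $[\delta,t]$ and let $M\to\infty$. It remains to let $\delta\to0$, and $h_\alpha(X\oplus\delta G)\to h_\alpha(X)$ by \eqref{eq:increase} and upper semicontinuity.
\end{proof}

We record once the passage from Fisher information to entropy.

\begin{lem}\label{lem:integrate}
Let $S,T_1,\dots,T_l$ have positive entropy power and let $\beta_1,\dots,\beta_l>0$. Put $\Sigma=\sum_j\beta_j\cN(T_j)$ and $\eta_j=\cN(T_j)/\Sigma$. Suppose that for almost every $t>0$,
\begin{equation}\label{eq:hyp}
\frac1{J(S\oplus tG)}\ge\sum_j\frac{\beta_j}{J(T_j\oplus\eta_jtG)}.
\end{equation}
Then the function
\[
\Psi(t)=\alpha\log\cN(S\oplus tG)-\alpha\sum_j\beta_j\eta_j\log\frac{\cN(T_j\oplus\eta_jtG)}{\eta_j}
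\]
is nonincreasing on $[0,\infty)$, and $\cN(S)\ge\Sigma$. If $\cN(S)=\Sigma$ then \eqref{eq:hyp} is an equality for almost every $t$.
\end{lem}

\begin{proof}
Write $J_j=J(T_j\oplus\eta_jtG)$. By Proposition \ref{prop:debruijn}, $\Psi$ is locally absolutely continuous and $\Psi'=J(S\oplus tG)-\sum_j\beta_j\eta_j^2J_j$. Since $\sum_j\beta_j\eta_j=1$, the Cauchy--Schwarz inequality and \eqref{eq:hyp} give
\[
1\le\Big(\sum_j\beta_j\eta_j^2J_j\Big)\Big(\sum_j\frac{\beta_j}{J_j}\Big)\le\frac{\sum_j\beta_j\eta_j^2J_j}{J(S\oplus tG)} .
\]
Thus $\Psi'\le0$ almost everywhere, strictly wherever \eqref{eq:hyp} is strict. Finally $\Psi(0)=\alpha\log(\cN(S)/\Sigma)$, and $\Psi(t)\to0$ as $t\to\infty$ by the last claim of Proposition \ref{prop:debruijn}.
\end{proof}

\section{Entropy power and Fisher information}\label{sec:epi}

Let $X_1,\dots,X_n$ be independent. For $A\subset[n]$ let $S_A$ have the law of $\bigoplus_{i\in A}X_i$, with $S_\emptyset=0$. No joint law of the $S_A$ is assumed. Given $\phi\in L^2(\cL(S_{[n]}))$ with $\phi(0)=0$, we define
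\begin{equation}\label{eq:v}
\phi_A=Q_{S_{[n]\setminus A}}\phi,\qquad v(A)=E[\phi_A(S_A)^2].
\end{equation}
Then $\phi_{[n]}=\phi$, $\phi_A(0)=0$ and $v(\emptyset)=0$. Lemma \ref{lem:calculus}(iii) gives
\begin{equation}\label{eq:consistent}
Q_{S_{A\setminus B}}\phi_A=\phi_B\qquad\text{for }B\subset A.
\end{equation}
Suppose that $S_A$ is smooth and take $\phi=\varrho_{S_{[n]}}$, so that $v([n])=J(S_{[n]})$. By \eqref{eq:score} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
J(S_{[n]})^2=\big(E[\varrho_{S_A}(S_A)\,\phi_A(S_A)]\big)^2\le J(S_A)\,v(A).
\end{equation}
So superadditivity properties of $v$ pass to $1/J$.

For $f$ with $f(0)=0$, define the vector field $\vec f(z)=f(|z|^2)\,z/|z|$, with $\vec f(0)=0$. We say that two random vectors $(V,V')$ \emph{represent} $(X,Y)$ if $(|V|^2,|V'|^2,\langle V,V'\rangle)$ has the law of $(X,Y,\sqrt{XY}\,\Theta)$, with $X,Y,\Theta$ independent. Such vectors always exist in $\R^2$. Then $|V+V'|^2$ has the law of $X\oplus Y$, and
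\begin{equation}\label{eq:pair}
E\big\langle\vec f(V+V'),\vec g(V)\big\rangle=E[Q_Yf(X)\,g(X)].
\end{equation}

\subsection{Two summands}

\begin{lem}\label{lem:two}
If $A\cap B=\emptyset$ then $v(A\cup B)\ge v(A)+v(B)$. If equality holds and $S_A,S_B$ are almost surely positive, then there is a constant $a$ such that $\phi_C(S_C)=a\sqrt{S_C}$ almost surely for $C=A$, $B$ and $A\cup B$.
\end{lem}

\begin{proof}
Let $(V,V')$ represent $(S_A,S_B)$. Since $E[\Theta]=0$, we have $E\langle\vec\phi_A(V),\vec\phi_B(V')\rangle=0$. With \eqref{eq:consistent} and \eqref{eq:pair} this yields
\[
E\big|\vec\phi_{A\cup B}(V+V')-\vec\phi_A(V)-\vec\phi_B(V')\big|^2=v(A\cup B)-v(A)-v(B).
\]
If $S_A,S_B>0$ then $V$ and $V'$ are linearly independent, because $|\Theta|<1$. In the case of equality we compare coefficients and find that, almost surely,
\[
\frac{\phi_A(|V|^2)}{|V|}=\frac{\phi_{A\cup B}(|V+V'|^2)}{|V+V'|}=\frac{\phi_B(|V'|^2)}{|V'|}.
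\]
The two outer terms are independent, hence constant.
\end{proof}

\begin{theo}[Gamma entropy power inequality]\label{th:epi}
Let $\alpha>1/2$ and let $X,Y$ be independent and nonnegative, with finite means. Then
\begin{equation}\label{eq:epi}
\cN(X\oplus Y)\ge\cN(X)+\cN(Y).
\end{equation}
If $\cN(X)$ and $\cN(Y)$ are positive, equality holds if and only if $X$ and $Y$ are both gamma distributed with shape $\alpha$.
\end{theo}

\begin{proof}
First let $X,Y$ be smooth. Lemma \ref{lem:two} and \eqref{eq:CS}, with $n=2$, give the Stam inequality
\begin{equation}\label{eq:stam}
\frac1{J(X\oplus Y)}\ge\frac1{J(X)}+\frac1{J(Y)}.
\end{equation}
Equality in \eqref{eq:stam} forces equality in \eqref{eq:CS} and in Lemma \ref{lem:two}. Then $\varrho_X(x)$ is proportional to $\sqrt x$. So $u_X'/u_X$ is constant and $X$ is gamma with shape $\alpha$. The same holds for $Y$.

In general we may assume $\cN(X),\cN(Y)>0$, by \eqref{eq:increase}. Apply Lemma \ref{lem:integrate} with $S=X\oplus Y$, $T_1=X$, $T_2=Y$ and $\beta_1=\beta_2=1$. Hypothesis \eqref{eq:hyp} is \eqref{eq:stam} for $X\oplus\eta_1tG$ and $Y\oplus\eta_2tG$. This proves \eqref{eq:epi}. In the case of equality these two variables are gamma with shape $\alpha$ for almost every $t$, and we let $t\to0$. The converse holds because $sG\oplus tG$ has the law of $(s+t)G$.
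\end{proof}

\begin{rem}
By Remark \ref{rem:channel}, the channel \eqref{eq:channel} satisfies $\cN(X_r)\ge r\,\cN(X)+\alpha/\lambda$. The kernel \eqref{eq:kernel}, with $\Phi$ given by its series, still defines a channel for $0<\alpha<1/2$, but this inequality then fails. Indeed, $K_1(x,\cdot)\,d\nu$ is a Poisson$(x)$ mixture of the laws $\gamma(\alpha+j,1)$. Its variance is $2x+\alpha$ and its logarithmic moment is $\log x+o(1)$ as $x\to\infty$. Its gamma entropy is thus at most $(\alpha-1/2)\log x+O(1)$, which tends to $-\infty$.
\end{rem}

\subsection{A sharp Young inequality}

The operation $f*g=\int g(y)\,P_yf\,\nu(dy)$ satisfies $u_X*u_Y=u_{X\oplus Y}$. In the variable $\sqrt x$ it is the Hankel convolution of order $\alpha-1$. The next theorem is the $L^p$ companion of \eqref{eq:epi}. For integer $2\alpha$ it is the radial case of the theorem of Beckner \cite{Beckner} and Brascamp and Lieb \cite{BL}. When all $p_j\le2$ it can also be deduced from the sharp Hausdorff--Young inequality for the Hankel transform \cite{Fitouhi}. The proof combines Lemma \ref{lem:calculus} with the heat flow method of \cite{CLL,BB}.

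\begin{theo}\label{th:young}
Let $\alpha>1/2$ and let $p_1,p_2,p_3\in(1,\infty)$ satisfy $\sum_j1/p_j=2$. Put $\tau_j=1-1/p_j$. For nonnegative $f_j\in L^{p_j}(\nu)$,
\[
\int(f_1*f_2)\,f_3\,d\nu\le\prod_{j=1}^3\big(p_j^{1/p_j}\tau_j^{\tau_j}\big)^{\alpha}\,\|f_j\|_{L^{p_j}(\nu)},
\]
with equality for $f_j(x)=e^{-x/\tau_j}$.
\end{theo}

\begin{proof}
The left side is $\int\prod_jf_j(x_j)\,d\mu$, where $d\mu=\nu(dx_1)\nu(dx_2)P(x_1\oplus x_2\in dx_3)$. By \eqref{eq:triangle}, $\mu$ is symmetric in its three variables and homogeneous of degree $2\alpha$. Since $\sum_j\tau_j=1$,
\[
\int e^{-\sum_jx_j/\tau_j}\,d\mu=(\tau_1\tau_2)^\alpha\,E\big[e^{-(\tau_1+\tau_2)G/\tau_3}\big]=(\tau_1\tau_2\tau_3)^\alpha .
\]
Together with $\|e^{-x/\tau_j}\|_{p_j}=(\tau_j/p_j)^{\alpha/p_j}$, this proves the equality statement.

By Fatou's lemma and homogeneity we may assume that $f_j$ is continuous with compact support, and that $f_j^{p_j}$ is the density of some $X_j$. Put $\sigma_j=\tau_j/p_j$ and
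\[
F_j=(u_{X_j\oplus\sigma_jtG})^{1/p_j},\qquad \Pi=\prod_jF_j(x_j),\qquad \Lambda(t)=\int\Pi\,d\mu .
\]
The ratios $\Phi'/\Phi$ and $\Phi''/\Phi$ are bounded on $[0,\infty)$. Hence, locally uniformly in $t>0$, the function $F_j$ decays exponentially and $F_j'/F_j$, $F_j''/F_j$ are bounded. This justifies the computations below. By \eqref{eq:heat},
\[
\frac{dF_j}{dt}=\sigma_j\,LF_j+\tau_j^2\,\frac{(\partial F_j)^2}{F_j}.
\]
Choose planar vectors with $z_1+z_2+z_3=0$ and $|z_j|^2=x_j$, and put $a_j=(F_j'/F_j)(x_j)\,z_j$. Note that $\langle z_1,z_2\rangle=-\sqrt{x_1x_2}\,c(x_1,x_2;x_3)$. Integration by parts and Lemma \ref{lem:calculus}(ii) give
\[
\int LF_1\cdot P_yF_2\,d\nu=-\int\partial F_1\cdot Q_y\partial F_2\,d\nu .
\]
Integrating against $F_3(y)\,\nu(dy)$ and using the symmetry of $\mu$, we obtain
\[
\int\frac{LF_i}{F_i}(x_i)\,\Pi\,d\mu=\int\langle a_i,a_j\rangle\,\Pi\,d\mu\qquad\text{for all }i\ne j.
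\]
Since $\sigma_i=\tau_i\sum_{j\ne i}\tau_j$, it follows that
\[
\Lambda'(t)=\int\Big|\sum_j\tau_ja_j\Big|^2\,\Pi\,d\mu\ge0 .
\]
As $t\to0$ we have $F_j\to f_j$ pointwise, so $\int\prod_jf_j\,d\mu\le\Lambda(0+)$ by Fatou's lemma. As $t\to\infty$, the function $t^\alpha F_j(tx)^{p_j}=E[K_{\sigma_j}(X_j/t,x)]$ tends to $u_{\sigma_jG}(x)$, with an exponential bound uniform in $t\ge1$. By homogeneity of $\mu$, $\Lambda(t)$ tends to the value of the form at the functions $u_{\sigma_jG}^{1/p_j}$. These are the functions $e^{-x/\tau_j}$, normalized in $L^{p_j}(\nu)$.
\end{proof}

\subsection{Arbitrarily many summands}

We now construct three vectors in dimension $2\alpha\ge2$, by Bartlett's decomposition of a $3\times3$ Wishart matrix.

\begin{lem}\label{lem:three}
Let $\alpha\ge1$. There are random unit vectors $e_1,e_2,e_3$ in $\R^3$, with inner products $\omega_{ij}=\langle e_i,e_j\rangle$, such that:
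\begin{enumerate}
\item[(a)] if $\{i,j,l\}=\{1,2,3\}$ and $a,a'\in\R$, the conditional law of $\langle e_l,ae_i+a'e_j\rangle$ given $\omega_{ij}$ is that of $|ae_i+a'e_j|\,\Theta$, with $\Theta$ independent;
\item[(b)] $\omega_{12}$ and $\omega_{13}$ are independent, and $E[\omega_{23}\mid\omega_{12},\omega_{13}]=\omega_{12}\,\omega_{13}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $w=(w_1,w_2)$ be independent of $\Theta$. If $\alpha>1$, give it the density proportional to $(1-|w|^2)^{\alpha-2}$ on the unit disc. If $\alpha=1$, let it be uniform on the unit circle. In both cases $w$ is rotationally invariant and $w_1$ has the law of $\Theta$. Put
\[
e_1=(1,0,0),\qquad e_2=\big(\Theta,\sqrt{1-\Theta^2},0\big),\qquad e_3=\big(w_1,w_2,\sqrt{1-|w|^2}\big).
\]
Then $\omega_{12}=\Theta$, $\omega_{13}=w_1$ and $\omega_{23}=\Theta w_1+\sqrt{1-\Theta^2}\,w_2$. This gives (b), and rotational invariance gives (a) for $l=3$.

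It remains to see that the law of the matrix $\omega$ is invariant under permutations of the indices. For $\alpha=1$ it is the Gram matrix of three independent uniform directions in the plane. For $\alpha>1$, the map $(\Theta,w)\mapsto(\omega_{12},\omega_{13},\omega_{23})$ has Jacobian $\sqrt{1-\Theta^2}$. So the density of $\omega$, on the positive definite matrices with unit diagonal, is proportional to
\[
(1-\Theta^2)^{\alpha-2}(1-|w|^2)^{\alpha-2}=(\det\omega)^{\alpha-2},
\]
which is symmetric.
\end{proof}

\begin{prop}[Variance drop]\label{prop:drop}
Let $\alpha\ge1$. The function $v$ in \eqref{eq:v} satisfies
\begin{equation}\label{eq:super}
v(A\cup B)+v(A\cap B)\ge v(A)+v(B)\qquad\text{for all }A,B\subset[n].
\end{equation}
Consequently $\sum_A\beta_A\,v(A)\le v([n])$ for every fractional packing $\beta$.
\end{prop}

\begin{proof}
Let $Y_1,Y_2,Y_3$ have the laws of $S_{A\cap B}$, $S_{A\setminus B}$, $S_{B\setminus A}$. Take them independent of each other and of the vectors in Lemma \ref{lem:three}. Put $V_i=\sqrt{Y_i}\,e_i$ and
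\begin{gather*}
\xi_{A\cap B}=\vec\phi_{A\cap B}(V_1),\qquad \xi_A=\vec\phi_A(V_1+V_2),\qquad \xi_B=\vec\phi_B(V_1+V_3),\\
\xi_{A\cup B}=\vec\phi_{A\cup B}(V_1+V_2+V_3).
\end{gather*}
We claim that for any two of these four sets,
\begin{equation}\label{eq:gram}
E\langle\xi_C,\xi_{C'}\rangle=v(C\cap C').
\end{equation}
By Lemma \ref{lem:three}(a), for distinct $i,j,l$, the pair $(V_i,V_l)$ represents $(Y_i,Y_l)$ and the pair $(V_i+V_j,V_l)$ represents $(Y_i\oplus Y_j,Y_l)$. When $C$ and $C'$ are nested, \eqref{eq:gram} therefore follows from \eqref{eq:consistent} and \eqref{eq:pair}.

The remaining case is $\{C,C'\}=\{A,B\}$. The vector $\xi_A$ is a combination of $e_1,e_2$ whose coefficients are functions of $(Y_1,Y_2,\omega_{12})$. Likewise $\xi_B$ is a combination of $e_1,e_3$ whose coefficients are functions of $(Y_1,Y_3,\omega_{13})$. By the second part of Lemma \ref{lem:three}(b),
\[
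E\langle\xi_A,\xi_B\rangle=E\big[\langle\xi_A,e_1\rangle\,\langle\xi_B,e_1\rangle\big].
\]
Given $Y_1$, the two factors are independent. Their conditional means are $Q_{Y_2}\phi_A(Y_1)$ and $Q_{Y_3}\phi_B(Y_1)$; this includes the case $Y_1=0$, where both vanish. By \eqref{eq:consistent} both means equal $\phi_{A\cap B}(Y_1)$, which proves \eqref{eq:gram}. Expanding the square, we now get
\[
E\big|\xi_{A\cup B}-\xi_A-\xi_B+\xi_{A\cap B}\big|^2=v(A\cup B)-v(A)-v(B)+v(A\cap B),
\]
and \eqref{eq:super} follows.

For the last claim put $\delta_i=v([i])-v([i-1])\ge0$, with $[0]=\emptyset$. For $i\in A$, \eqref{eq:super} applied to $A\cap[i]$ and $[i-1]$ gives $v(A\cap[i])-v(A\cap[i-1])\le\delta_i$. Summing over $i\in A$ gives $v(A)\le\sum_{i\in A}\delta_i$. Hence $\sum_A\beta_Av(A)\le\sum_i\delta_i=v([n])$.
\end{proof}

The probability space in this proof changes with the pair $(A,B)$, while the numbers $v(A)$ do not. This is how Gindikin's obstruction is avoided.

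\begin{theo}[Subset sums]\label{th:subset}
Let $\alpha\ge1$ and let $X_1,\dots,X_n$ be independent and nonnegative, with finite means. For every fractional packing $\beta$,
\begin{equation}\label{eq:subsetN}
\cN(S_{[n]})\ge\sum_A\beta_A\,\cN(S_A).
\end{equation}
If $S_{[n]}$ and all the $S_A$ with $\beta_A>0$ are smooth, then also
\begin{equation}\label{eq:subsetJ}
\frac1{J(S_{[n]})}\ge\sum_A\frac{\beta_A}{J(S_A)}.
\end{equation}
\end{theo}

\begin{proof}
Inequality \eqref{eq:subsetJ} follows from \eqref{eq:CS} and Proposition \ref{prop:drop}.

For \eqref{eq:subsetN}, discard the sets with $\beta_A\cN(S_A)=0$. Let $\Sigma$ be the right side, which we may assume positive, and put $\eta_A=\cN(S_A)/\Sigma$. If some $\eta_A\ge1$, the claim follows from \eqref{eq:increase}. Otherwise we verify \eqref{eq:hyp} by splitting the noise, in the spirit of \cite{MB}.

Fix $t>0$ and an integer $M$ so large that $l_A=\lfloor M\eta_A\rfloor\ge1$ for all remaining $A$. Adjoin $M$ new summands, each with the law of $(t/M)G$. For every set $B$ of $l_A$ new indices, give $A\cup B$ the weight $\beta_A/\binom M{l_A}$. This is a fractional packing, because each new index receives total weight $\sum_A\beta_Al_A/M\le\sum_A\beta_A\eta_A=1$. By \eqref{eq:subsetJ},
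\[
\frac1{J(S_{[n]}\oplus tG)}\ge\sum_A\frac{\beta_A}{J\big(S_A\oplus(l_At/M)G\big)} .
\]
By Proposition \ref{prop:score}, each function $s\mapsto J(S_A\oplus sG)$ is monotone, hence continuous outside a countable set. Letting $M\to\infty$ gives \eqref{eq:hyp} for almost every $t$, and Lemma \ref{lem:integrate} applies.
\end{proof}

\section{Relative entropy and the central limit theorem}\label{sec:clt}

Let $X_1,X_2,\dots$ be independent copies of $X$. Define the random walk $S_0=0$, $S_n=S_{n-1}\oplus X_n$. We write $\log^-x=\max(-\log x,0)$, with $\log^-0=\infty$.

\begin{theo}[Entropic limit theorem]\label{th:clt}
Let $\alpha>1/2$, let $X\ge0$ have mean $\alpha/\lambda\in(0,\infty)$, and put $D_n=D(S_n/n\,\|\,\gamma(\alpha,\lambda))$. The following are equivalent:
\begin{enumerate}
\item[(a)] $D_n\to0$;
\item[(b)] $D_n<\infty$ for some $n$;
\item[(c)] $E[(\log^-X)^\varepsilon]<\infty$ for some $\varepsilon>0$.
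\end{enumerate}
Moreover $D_n\le D_m$ whenever $m$ divides $n$. If $\alpha\ge1$ then
\[
D_n\le D_{n-1}\qquad\text{for all }n\ge2,
\]
and this inequality is strict whenever $D_{n-1}<\infty$ and $X$ is not $\gamma(\alpha,\lambda)$ distributed.
\end{theo}

\begin{proof}
By \eqref{eq:DN}, $D_n=\alpha\log\big(nE[X]/\cN(S_n)\big)$. By Theorem \ref{th:epi} the sequence $\cN(S_n)$ is superadditive. This gives the claim about multiples. By Fekete's lemma it also shows that $D_n$ has a limit in $[0,\infty]$. Clearly (a) implies (b).

\emph{(b) implies (a).} Suppose that $D_{n_0}<\infty$. Put $U_j=S_{2^jn_0}/(2^jn_0)$ and let $Z\sim\gamma(\alpha,\lambda)$. It suffices to prove that $\liminf_jh_\alpha(U_j)\ge h_\alpha(Z)$. Apply Lemma \ref{lem:integrate} as in Theorem \ref{th:epi}, to two copies of $U_j/2$. Here
\[
\Psi(t)=h_\alpha(U_{j+1}\oplus tG)-h_\alpha(U_j\oplus tG).
\]
The inequality $\Psi(t)\le\Psi(0)$ says that $h_\alpha(U_j\oplus tG)-h_\alpha(U_j)$ is nonincreasing in $j$. Therefore
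\begin{equation}\label{eq:uniform}
h_\alpha(U_j)\ge h_\alpha(U_j\oplus tG)-\big(h_\alpha(U_0\oplus tG)-h_\alpha(U_0)\big).
\end{equation}
Let $u_j(y)=E[K_t(U_j,y)]$ be the density of $U_j\oplus tG$. Since $K_t(\cdot,y)$ is bounded and continuous, Kingman's limit theorem gives $u_j\to u_{Z\oplus tG}$ pointwise. The functions $-u_j\log(t^\alpha u_j)$ are nonnegative, so Fatou's lemma gives
\[
\liminf_jh_\alpha(U_j\oplus tG)\ge h_\alpha(Z\oplus tG)\ge h_\alpha(Z).
\]
By \eqref{eq:debruijn}, the bracket in \eqref{eq:uniform} tends to $0$ with $t$. This proves (a).

\emph{(b) implies (c).} Put $\pi(t)=P(\log^-X>t)$. The function $\log^-$ has an exponential moment under $\gamma(\alpha,\lambda)$. So $D_n<\infty$ implies $E[\log^-S_n]<\infty$, by the variational formula for relative entropy. Since $\sqrt{x\oplus y}\le\sqrt x+\sqrt y$, we have $S_n\le n^2\max_iX_i$. Hence
\[
\int_0^\infty\pi(t)^n\,dt=E\big[\log^-\max_iX_i\big]<\infty .
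\]
As $\pi$ is nonincreasing, $\pi(t)=O(t^{-1/n})$. Thus (c) holds for every $\varepsilon<1/n$.

\emph{(c) implies (b).} Let $0<y\le x$. The ordinary entropy of $x\oplus y$ is $h(\Theta)+\log(2\sqrt{xy})$, and $x(1-\Theta^2)\le x\oplus y\le4x$. Both $h(\Theta)$ and $E[\log(1-\Theta^2)]$ are finite. So, with a constant $C$ depending only on $\alpha$,
\begin{align*}
h_\alpha(x\oplus y)&=h(x\oplus y)+(\alpha-1)E[\log(x\oplus y)]-\log\Gamma(\alpha)\\
&\ge(\alpha-\tfrac12)\log x+\tfrac12\log y-C\ \ge\ \alpha\log y-C.
\end{align*}
Let $X_{(2)}$ be the second largest of $X_1,\dots,X_n$. Condition on the $X_i$ and add the two largest first. Concavity of $h_\alpha$ and \eqref{eq:increase} give
\[
h_\alpha(S_n)\ge-\alpha E[\log^-X_{(2)}]-C\ge-\alpha n\int_0^\infty\pi(t)^{n-1}dt-C.
\]
Under (c) we have $\pi(t)=O(t^{-\varepsilon})$, so the integral is finite for large $n$.

\emph{Monotonicity for $\alpha\ge1$.} Apply \eqref{eq:subsetN} with weight $1/(n-1)$ on the sets of size $n-1$. This gives $\cN(S_n)\ge\frac n{n-1}\cN(S_{n-1})$, that is, $D_n\le D_{n-1}$.

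Suppose that $D_n=D_{n-1}<\infty$. Use Lemma \ref{lem:integrate} with $S=S_n$, $l=1$, $T_1=S_{n-1}$ and $\beta_1=n/(n-1)$. Its hypothesis is \eqref{eq:subsetJ} for the smooth summands $X_i\oplus(t/n)G$, and this must be an equality for almost every $t$. Fix such a $t$, let $\phi$ be the score of $S_n\oplus tG$, and let $v_j$ be the value of $v$ on sets of size $j$. By \eqref{eq:CS}, $v_{n-1}\ge\frac{n-1}nv_n$. By \eqref{eq:super} the sequence $v_j$ is convex, and $v_0=0$. It is therefore linear, so $v_n=v_{n-1}+v_1$. By Lemma \ref{lem:two}, $\phi(s)$ is proportional to $\sqrt s$, which means that $S_n\oplus tG$ is gamma with shape $\alpha$. Letting $t\to0$ we get $\widehat X(\zeta)^n=e^{-n\zeta^2/(4\lambda)}$. Since $\widehat X$ is real and continuous with $\widehat X(0)=1$, we conclude that $X\sim\gamma(\alpha,\lambda)$.
\end{proof}

\begin{exa}
If $X$ is a positive constant, $\sqrt{S_n}$ is Pearson's random flight in real dimension $2\alpha$. Here $D_1=\infty$, $D_2<\infty$ and $D_n\to0$ for every $\alpha>1/2$. For $\alpha\ge1$ the sequence is strictly decreasing. In contrast, for $\alpha=1/2$ the walk is discrete and every $D_n$ is infinite.
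\end{exa}

\section{Mutual information along the walk}\label{sec:mi}

The condition $\alpha\ge1$ entered only through Lemma \ref{lem:three}, and one might expect to remove it by some interpolation between dimensions $1$ and $2$. The gamma counterpart of \eqref{eq:KN} shows that no general principle of this kind exists. Its range of validity is exactly the range of shapes $\alpha\ge1/2$ for which $3\times3$ Wishart matrices exist.

\begin{theo}\label{th:gap}
Let $\alpha\ge1/2$. The inequality
\begin{equation}\label{eq:sdpi}
I(W;S_m)\le\frac mn\,I(W;S_n)
\end{equation}
holds for every law of $X$ with finite mean, all $1\le m\le n$ and every Markov chain $W-S_n-S_m$ if and only if $\alpha=1/2$ or $\alpha\ge1$. For each $\alpha\in(1/2,1)$ and $X\equiv1$, there are binary functions $W_\varepsilon$ of $S_3$ such that
\begin{equation}\label{eq:56}
\liminf_{\varepsilon\to0}\frac{I(W_\varepsilon;S_2)}{I(W_\varepsilon;S_3)}\ge\frac56>\frac23 .
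\end{equation}
\end{theo}

The two halves of the proof occupy the next two subsections.

\subsection{An upper bound}

Let $\alpha\ge1$ or $\alpha=1/2$. In the second case Lemma \ref{lem:three} holds with three independent random signs on a line. We may assume that $I(W;S_n)<\infty$. For almost every value of $W$, the conditional law of $S_n$ then has a density $f$ with respect to $\cL(S_n)$, with finite relative entropy. Put
\[
f_j=P_X^{\,n-j}f,\qquad \kappa_j=E[f_j(S_j)\log f_j(S_j)].
\]
By the Markov property, the conditional law of $S_m$ has density $f_m$ with respect to $\cL(S_m)$. The two mutual informations in \eqref{eq:sdpi} are thus the averages of $\kappa_m$ and $\kappa_n$ over $W$. We have $0=\kappa_0\le\kappa_j\le\kappa_n<\infty$, so it suffices to prove that the sequence $\kappa_j$ is convex.

Fix $1\le j<n$. Let $V_i=\sqrt{Y_i}\,e_i$ as in Proposition \ref{prop:drop}, where now $Y_1$ has the law of $S_{j-1}$ and $Y_2,Y_3$ have the law of $X$. Put $U=|V_1+V_2|^2$ and $U'=|V_1+V_3|^2$. Define a probability measure by
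\[
d\tilde P=f_{j+1}\big(|V_1+V_2+V_3|^2\big)\,dP .
\]
For a random element $T$, let $\mathcal D[T]$ be the relative entropy of its law under $\tilde P$ with respect to its law under $P$. By Lemma \ref{lem:three}(a), the conditional expectation of $d\tilde P/dP$ given $(Y_1,U)$ is $f_j(U)$. Given $(Y_1,U')$ it is $f_j(U')$, and given $Y_1$ it is $f_{j-1}(Y_1)$. With the data processing inequality, this shows that
\[
\mathcal D[Y_1]=\kappa_{j-1},\qquad \mathcal D[Y_1,U]=\mathcal D[Y_1,U']=\kappa_j,\qquad \mathcal D[Y_1,U,U']\le\kappa_{j+1}.
\]
By Lemma \ref{lem:three}(b), $U$ and $U'$ are conditionally independent given $Y_1$ under $P$. Therefore
\[
\mathcal D[Y_1,U,U']-\mathcal D[Y_1,U]-\mathcal D[Y_1,U']+\mathcal D[Y_1]=I_{\tilde P}(U;U'\mid Y_1)\ge0 .
\]
Hence $\kappa_{j+1}-2\kappa_j+\kappa_{j-1}\ge0$, which proves \eqref{eq:sdpi}.

\subsection{A lower bound for $1/2<\alpha<1$}

Put $k=2\alpha-1\in(0,1)$, so that $\Theta$ has density $b(1-\theta^2)^{k/2-1}$. Let $X\equiv1$ and $R=\sqrt{S_2}$. Then $R$ has density
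\begin{equation}\label{eq:R}
b\,r^{k-1}(1-r^2/4)^{k/2-1},\qquad 0<r<2,
\end{equation}
and $S_3-1=2R(\Theta+R/2)$ with $\Theta$ independent of $R$. For $0<\varepsilon<1/2$, let $W_\varepsilon$ be the indicator of
\[
\mathcal E=\{|S_3-1|\le2\varepsilon\}=\{|\Theta+R/2|\le\varepsilon/R\}.
\]
We shall see that on this event $R$ is close either to $0$ or to $2$.

On $\{R\le1\}$ substitute $R=\varepsilon s$. This gives
\[
\varepsilon^{-k}P(\mathcal E,\,R\le1)=b\int_0^{1/\varepsilon}s^{k-1}\Big(1-\frac{\varepsilon^2s^2}4\Big)^{k/2-1}P\Big(\Big|\Theta+\frac{\varepsilon s}2\Big|\le\frac1s\Big)\,ds .
\]
The density of $\Theta$ is bounded on $[-3/4,3/4]$, so the integrand is at most $Cs^{k-1}\min(1,1/s)$. This bound is integrable because $k<1$. By dominated convergence the limit as $\varepsilon\to0$ is
\[
C_0=\frac bk\,E\big[|\Theta|^{-k}\big]=\frac{b^2}k\,\mathrm B\Big(\frac{1-k}2,\frac k2\Big),
\]
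where $\mathrm B$ is the beta function.

On $\{R>1\}$ substitute $R=2(1-\varepsilon a)$ and $\Theta=-1+\varepsilon a'$. The event $\mathcal E$ becomes $\{|a-a'|\le1/R\}$, and $(a,a')$ has density
\[
2b^2\,\varepsilon^k\,R^{k-1}\big((2-\varepsilon a)(2-\varepsilon a')\big)^{k/2-1}(aa')^{k/2-1}.
\]
On $\mathcal E\cap\{R>1\}$ we have $|a-a'|\le1$, $\varepsilon a\le1/2$ and $\varepsilon a'\le1$. There the density is at most $2b^2\varepsilon^k(aa')^{k/2-1}$. For $\delta>0$, again because $k<1$,
\[
\iint_{a,a'>0,\ |a-a'|\le\delta}(aa')^{k/2-1}\,da\,da'=\frac2k\,\delta^k\,\mathrm B\Big(\frac k2,1-k\Big)<\infty .
\]
Dominated convergence, with $R\to2$, now shows that $\varepsilon^{-k}P(\mathcal E,\,R>1)$ tends to
\[
C_1=\frac{b^2}k\,2^{k-1}\,\mathrm B\Big(\frac k2,1-k\Big).
\]
The duplication formula $\Gamma(\frac{1-k}2)\Gamma(1-\frac k2)=2^k\sqrt\pi\,\Gamma(1-k)$ gives $C_0=2C_1$ for every $k\in(0,1)$. In particular $P(\mathcal E)\sim\frac32C_0\,\varepsilon^k$.

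Let $\ell=\log(1/\varepsilon)$, and consider the disjoint events $\mathcal F_0=\{R\le\varepsilon\ell\}$ and $\mathcal F_1=\{R\ge2-\varepsilon\ell\}$. Since $\ell\to\infty$, restricting the two integrals above to these events does not change their limits. Together with \eqref{eq:R} this yields
\[
P(\mathcal F_0\mid\mathcal E)\to\frac23,\qquad P(\mathcal F_1\mid\mathcal E)\to\frac13,\qquad P(\mathcal F_0)=\varepsilon^{k+o(1)},\qquad P(\mathcal F_1)=\varepsilon^{k/2+o(1)}.
\]
Apply the data processing inequality to the partition formed by $\mathcal F_0$, $\mathcal F_1$ and the rest. We get
\[
D\big(\cL(S_2\mid\mathcal E)\,\|\,\cL(S_2)\big)\ge\sum_{i=0}^1P(\mathcal F_i\mid\mathcal E)\log\frac1{P(\mathcal F_i)}-\log3=\Big(\frac23+\frac16+o(1)\Big)k\ell .
\]
Hence $I(W_\varepsilon;S_2)\ge(5/6+o(1))\,P(\mathcal E)\,k\ell$. On the other hand $I(W_\varepsilon;S_3)$ is the Shannon entropy of $W_\varepsilon$, which equals $(1+o(1))\,P(\mathcal E)\,k\ell$. This proves \eqref{eq:56} and completes the proof of Theorem \ref{th:gap}. \qed

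\begin{rem}
The same example shows that \eqref{eq:super} itself fails for $1/2<\alpha\le0.55$. Take $n=3$ and $\phi(s)=\operatorname{sign}(s-1)\mathbf 1_{\{|s-1|\le2\varepsilon\}}$, and write $v_j$ for the value of $v$ on sets of size $j$. Then $v_3=P(\mathcal E)$ and $v_1\le P(\mathcal E)^2$. For $0<s<1$ we have $Q_1\phi(\varepsilon^2s^2)\to E|\Theta|$, and $E|\Theta|\ge E[\Theta^2]=1/(1+k)$. Since $E[|\Theta|^{-k}]=1/\cos(\pi k/2)$, Fatou's lemma gives
\[
\liminf_{\varepsilon\to0}\frac{v_2}{v_3}\ge\frac23\,\frac{\cos(\pi k/2)}{(1+k)^2}.
\]
This exceeds $1/2$ for $k\le1/10$, so that $v_3+v_1<2v_2$ for small $\varepsilon$.
\end{rem}

\begin{rem}
Neither counterexample disproves the monotonicity of entropy, whose proof uses variance drop only when $\phi$ is the score of the sum. We do not know whether $D_n\le D_{n-1}$ always holds for $1/2<\alpha<1$.
\end{rem}

\end{document}
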